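# A short proof of consensus in the all-or-nothing public goods game on networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider agents on a connected network who repeatedly play the all-or-nothing public goods game and learn by exponential moving average. A theorem of Meylahn says that, almost surely, they all end up contributing or all end up defecting. We derive this theorem from one recursive inequality and Lévy's zero–one law. The proof does not decompose the network or prescribe who plays when, and it uses the same estimate to reach a steady state and to remain there. It also requires less of the payoff distribution: one summability condition at zero replaces differentiability at both endpoints.

## 1 Introduction

When every member of a group can ruin a joint project, contributing is an act of trust. The all-or-nothing public goods game captures this by paying contributors only if nobody defects. Meylahn [1] studies this game on a network whose agents learn from experience how far to trust their neighbors. In simulations, trusting and distrusting regions coexist for very long periods. The main theorem of [1] says that such coexistence always ends. In this paper we give a short and complete proof of that theorem.

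We first review the work from which our tools come, and then the existing proof.

### 1.1 Literature: General

Leshem and Scaglione [3] study agents who average the random binary actions of their neighbors, and who choose an action with probability equal to their belief. Abrahamsson, Danev and Larsson [4] criticize the consensus argument of [3] and supply another. In that model a weighted average of the beliefs is a martingale. This relies on linearity, which the public goods model lacks.

Three known ideas enter our proof.

- A learner with a constant step size may repeat one action forever, with a probability bounded below by an infinite product. Such products appear in [1] and [4, Lemma 5], and the same trapping occurs for the two-armed bandit algorithm [5].
- In deterministic averaging with two-way communication, one can enlarge a set of agents at its first contact with its complement. See Blondel, Hendrickx, Olshevsky and Tsitsiklis [6].
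- Lévy's zero–one law is a standard way of turning a recurring positive chance into certainty [7].

### 1.2 Literature: The all-or-nothing game

The only earlier proof of the theorem known to us is the one sketched in [1]. It adapts the treatment of pairwise games in a fully mixed population by Meylahn, den Boer and Mandjes [2], and rests on two lemmas.

The first says that beliefs which are all near 0, or all near 1, may stay there. Its proof is an induction over a cover of the network by cliques, with the rounds split into three classes. A series estimate using Abel's test, the ratio test and L'Hôpital's rule is taken from [2].

The second says that these two corners may be reached. Its proof has two cases, in which the focal players are steered along a vertex cover and along a spanning tree, respectively. A repeated-trials argument then combines the lemmas.

### 1.3 Research gap and contributions

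We show that none of these graph constructions is needed. Fix the order of play in advance, and take any set of agents whose beliefs are bounded away from 1. While they meet only each other and keep defecting, their beliefs fall geometrically. The probability that they keep defecting up to and including their first meeting with an outsider therefore has a positive lower bound, *however long the wait*. That meeting adds the outsider to the set. When no outsiders remain the wait is infinite, and the same bound gives defection forever.

This is our only lemma, and we use no result from [1] or [2]. The proof also covers the distribution function $F(x)=x^{1/4}$ used in the simulations of [1], which has no finite derivative at zero.

## 2 The model

We recall the model of [1], starting with a single game.

### 2.1 Base game

The members of a group simultaneously contribute ($C$) or defect ($D$). A defector earns 1. A contributor $i$ earns a privately known reward $\lambda_i>0$ if the whole group contributes, and 0 otherwise.

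### 2.2 Population model

Let $V$ be a set of $N\ge2$ agents. In round $t=0,1,2,\dots$ a group $K_t\subseteq V$ of size $k_t\geq 2$ plays the base game with fresh rewards $\lambda_i(t)$. We call $\theta_i(t):=1/\lambda_i(t)$ the *threshold* of agent $i$. The thresholds are iid with distribution function $F$, and are independent of the groups and the initial beliefs.

### 2.3 Agent belief

Agent $i$ has a belief $x_i(t)\in[0,1]$, its estimate of the chance that another player contributes. The initial beliefs are uniform in [1], while here they may be arbitrary. Fix a learning rate $\alpha\in(0,1)$ and write $\beta:=1-\alpha$. Each player $i\in K_t$ updates by

$$
x_i(t+1)=\beta x_i(t)+\alpha\,\frac{\#\{j\in K_t\setminus\{i\}: j\text{ contributes in round }t\}}{k_t-1}. \tag{1}
$$

All other beliefs are unchanged. A player who sees only defections thus multiplies its belief by $\beta$. Moreover, since $k_t-1\le N$,

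$$
i\text{ sees another player defect in round }t\quad\Longrightarrow\quad x_i(t+1)\le 1-\alpha/N. \tag{2}
$$

### 2.4 Agent actions

Players maximize their expected payoff in the current round, so $i\in K_t$ contributes exactly when $\theta_i(t)\le x_i(t)^{k_t-1}$. Since $x^{k_t-1}\le x$ on $[0,1]$,

$$
\theta_i(t)>x_i(t)\quad\Longrightarrow\quad i\text{ defects in round }t. \tag{3}
$$

## 3 Public goods on networks

Let the agents be the vertices of a connected graph. In each round a focal player is drawn uniformly and independently from $V$, and $K_t$ consists of this player and its neighbors.

### 3.1 Main theoretical result

**Proposition 1.** *Suppose that*

$$
F(x)<1\ \text{ for all }x<1,\qquad\text{and}\qquad\sum_{n\ge0}F(\beta^n)<\infty. \tag{4}
$$

*Then almost surely one of the two actions is played only finitely often, and $\boldsymbol x(t)$ converges to $(0,\dots,0)$ or to $(1,\dots,1)$. In particular, for every $\epsilon>0$,*

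$$
\mathbb P\Big(\exists t_0:\ \{\boldsymbol x(t)\in[0,\epsilon]^N\ \ \forall t\ge t_0\}\ \text{ or }\ \{\boldsymbol x(t)\in[1-\epsilon,1]^N\ \ \forall t\ge t_0\}\Big)=1.
$$

This contains Proposition 1 of [1]. That result assumes $F(0)=0$, $F(1)=1$, $0<F<1$ on $(0,1)$, and finite derivatives of some order at 0 and 1. A finite derivative of any positive order at 0 entails a finite first derivative there. Hence $F(x)=O(x)$ as $x\downarrow0$, and (4) holds.

The network enters the proof through one property. Say that a set $S\subseteq V$ *meets an outsider* in round $t$ if $K_t$ intersects both $S$ and $V\setminus S$. Call a schedule $(K_t)_{t\ge0}$ *connecting* if every nonempty proper subset of $V$ meets an outsider infinitely often. Such a schedule remains connecting when finitely many initial rounds are deleted.

The network schedule is almost surely connecting. Indeed, every nonempty proper subset has a member with a neighbor outside it, and that member is almost surely focal infinitely often. By conditioning, we may therefore assume that **the initial beliefs and a connecting schedule are fixed, and only the thresholds are random.**

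Let $\mathcal D$ be the event that $C$ is played only finitely often. For $1\le m\le N$ and $b\in(0,1)$, let $c_m(b)$ be the infimum of $\mathbb P(\mathcal D)$ over all connecting schedules and all initial states in which at least $m$ agents have belief at most $b$.

**Lemma 2 (Distrust can take over).** *Under (4), $c_m(b)>0$ for all $1\le m\le N$ and $b\in(0,1)$.*

*Proof.* Put

$$
p(b):=\prod_{n\ge0}\big(1-F(b\beta^n)\big)^N,\qquad b':=\max\{\beta b+\alpha,\ 1-\alpha/N\}<1.
$$

By (4), every factor is positive and $\sum_nF(b\beta^n)<\infty$, so $p(b)>0$. The lemma follows by downward induction on $m$ once we show that

$$
c_N(b)\ge p(b),\qquad\qquad c_m(b)\ge p(b)\,c_{m+1}(b')\quad\text{for }m<N. \tag{5}
$$

Let $S$ be a set of $m$ agents with initial belief at most $b$. Let $T$ be the first round in which $S$ meets an outsider, with $T=\infty$ if $S=V$. Let $n_i(t)$ be the number of games that $i$ plays before round $t$. Both $T$ and $n_i(t)$ are deterministic. Consider the event

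$$
E:=\big\{\theta_i(t)>b\beta^{n_i(t)}\ \text{ for all rounds }t\le T\text{ and all }i\in S\cap K_t\big\}.
$$

The thresholds are independent, and each exponent occurs at most once per agent. Hence $\mathbb P(E)\ge p(b)$.

On $E$, the members of $S$ defect whenever they play in a round $t\le T$. This follows by induction on $t$. Before round $t$, a member $i$ has met only members of $S$, and they all defected. So $x_i(t)\le b\beta^{n_i(t)}$, and (3) applies.

If $m=N$, then nobody ever contributes on $E$. This gives the first inequality of (5).

If $m<N$, then $T$ is finite. On $E$, an outsider sees a defection in round $T$, so by (2) its belief at time $T+1$ is at most $1-\alpha/N$. Each member of $S$ has belief at most $b$ at time $T$, and hence at most $\beta b+\alpha$ at time $T+1$. Thus at least $m+1$ agents then have belief at most $b'$. The remaining schedule is connecting, and the thresholds after round $T$ are independent of everything so far. Therefore $\mathbb P(\mathcal D\mid E)\ge c_{m+1}(b')$, which gives the second inequality. ∎

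We combine the lemma with Lévy's zero–one law [7, §4.6]: if $(\mathcal F_t)$ is a filtration and $A\in\sigma(\bigcup_t\mathcal F_t)$, then $\mathbb P(A\mid\mathcal F_t)\to\mathbf 1_A$ almost surely.

*Proof of Proposition 1.* Let $\mathcal F_t$ be generated by the thresholds of rounds $0,\dots,t$. If anyone defects in round $t$, then by (2) another player has belief at most $1-\alpha/N$ at time $t+1$. Restarting the process at that time gives

$$
\mathbb P(\mathcal D\mid\mathcal F_t)\ge c_1(1-\alpha/N)>0\qquad\text{whenever round }t\text{ contains a defection.}
$$

Almost surely on the complement of $\mathcal D$, the left side tends to 0, so only finitely many rounds contain a defection. Hence one of the two actions is almost surely played only finitely often.

From some round on, then, either everyone defects or everyone contributes. By (1), each later game multiplies its players' values of $x_i$ by $\beta$ in the first case, and their values of $1-x_i$ in the second. Every agent plays infinitely often in a connecting schedule, so all beliefs tend to 0 or all tend to 1. ∎

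### 3.2 The condition on the payoff distribution

The proof of the theorem is complete. As a supplement, we show that the same product determines exactly how much regularity of $F$ is needed for the actions to settle.

**Proposition 3.** *Suppose that $F(0)=0$, $F(1)=1$, $0<F<1$ on $(0,1)$, and all initial beliefs lie in $(0,1)$. The probability that one of the actions is played only finitely often is 1 if at least one of the series*

$$
\sum_{n\ge0}F(\beta^n),\qquad\sum_{n\ge0}\big(1-F(1-\beta^n)\big)
$$

*converges, and is 0 otherwise.*

*Proof.* If the first series converges, apply Proposition 1.

If the second converges, exchange $C$ with $D$ and $x_i$ with $1-x_i$, which preserves (1). In place of (3), use that a player with $1-x_i(t)\le y\le 1$ contributes whenever $\theta_i(t)\le(1-y)^{N-1}$. The proof in §3.1 then applies with

$$
p(b)=\prod_{n\ge0}F\big((1-b\beta^n)^{N-1}\big)^N.
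$$

Every factor is positive. Choose an integer $r$ with $N\beta^r\le1$. Then $(1-b\beta^n)^{N-1}\ge1-\beta^{n-r}$ for $n\ge r$, so convergence of the second series gives $p(b)>0$.

Suppose both series diverge. Their terms are nonincreasing, so they also diverge along every infinite arithmetic progression of indices. Fix an agent $i$ and a round $s$, and condition on the earlier rounds. By (1), $x:=x_i(s)$ lies in $(0,1)$. Number the games of $i$ from round $s$ on by $n=0,1,\dots$.

If everyone defects from round $s$ on, the threshold of $i$ in game $n$ must exceed $(x\beta^n)^{N-1}$. If everyone contributes, it must be at most $1-(1-x)\beta^n$. These two events therefore have conditional probabilities at most

$$
\prod_{n\ge0}\Big(1-F\big((x\beta^n)^{N-1}\big)\Big)=0\qquad\text{and}\qquad\prod_{n\ge0}F\big(1-(1-x)\beta^n\big)=0,
$$

respectively. A union over $s$ finishes the proof. ∎

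## 4 Conclusion

We end by noting what the argument uses and what it leaves open.

### 4.1 Summary and discussion

By the recursion (5), every defection gives the population a chance, bounded away from zero, of eventually defecting forever. So either this happens or the defections stop.

The network served only to make the schedule connecting. Proposition 1 therefore holds for every almost surely connecting schedule chosen independently of the thresholds. Examples are random pairwise matching, and correlated focal players on a connected network when each agent is focal infinitely often.

### 4.2 Future work

The bound (5) ignores how long groups wait to meet, and it deteriorates quickly with $N$. It does not explain why the simulations of [1] settle quickly on circulant graphs and slowly on random geometric graphs. Bounds on the time to consensus that separate these two families would be a natural next step.
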